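# Random Kaczmarz algorithms for dependent sequences of projections: infinite products, frames, and a sharp mixing threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the random Kaczmarz algorithm for selfadjoint projections converges without independence and without a lower frame bound. Suppose the projections are identically distributed, of any rank, and one of their $\phi$-mixing coefficients is less than $1/2$. Then, almost surely, the associated infinite product converges in the strong operator topology. Neither stationarity nor a mixing rate is assumed. The constant $1/2$ is optimal, and no rate of $\beta$-mixing or of $\rho$-mixing can replace the hypothesis. Applications include random Parseval frames and products of positive contractions.

**Contents.** 1. Introduction. 2. Regular sequences of projections. 3. Random Kaczmarz algorithms, infinite products, and frames. 4. Mixing conditions and divergent products.

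## 1. Introduction

This paper concerns the operator products
$$T_0=1,\qquad T_n=(1-\xi_n)\cdots(1-\xi_1),\qquad Q_n=\xi_nT_{n-1},\tag{1.1}$$
where the $\xi_n$ are selfadjoint projections in a Hilbert space $\mathscr H$. They describe the errors and the updates of the projection-valued Kaczmarz algorithm of Jorgensen, Song and Tian. By [JST19, Theorem 3.5],
$$1-T_n=\sum_{j\le n}Q_j,\qquad 1-T_n^*T_n=\sum_{j\le n}Q_j^*Q_j.\tag{1.2}$$
The algorithm therefore produces Parseval expansions exactly when $T_n\to0$ strongly. The sequence $(\xi_n)$ is then called *effective*.

The convergence theorem of that paper, [JST19, Theorem 3.20], gives $\mathbb E\|T_nx\|^2\to0$ when the $\xi_n$ are i.i.d., take countably many values, and satisfy
$$\mathbb E\|\xi_1x\|^2\ge c\|x\|^2\quad(x\in\mathscr H),\qquad c>0.\tag{1.3}$$
In infinite dimensions, (1.3) fails whenever the ranks are bounded, because $\mathbb E\xi_1$ then has finite trace. We remove (1.3) and countability, and we determine which of the classical mixing conditions can replace independence.

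***Organization and main results.***

Section 2 introduces a class of random sequences, called regular, and shows that it contains all identically distributed sequences with $\phi(N)<1/2$ for some $N$. Our main result is Theorem 3.1. For these sequences it says that, almost surely,
$$T_n\longrightarrow\text{the projection onto }\ker\mathbb E\xi_1\quad\text{strongly}.$$
So the necessary condition $\ker\mathbb E\xi_1=\{0\}$ is also sufficient for effectiveness. Corollaries 3.7 and 3.8 give the applications to frames and to positive contractions.

Theorem 4.1 shows that the result is sharp. Convergence can fail when $\phi(1)\le1/2$. It can also fail for stationary sequences whose $\beta$-mixing, or $\rho$-mixing, coefficients lie below any prescribed positive sequence.

## 2. Regular sequences of projections

Our proof uses two properties of the sampling. Whatever the past, a rare set of projections is not visited too often, and the wait for a given set is not too long.

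**Notation.** The space $\mathscr H$ is separable, real or complex, and inner products are linear in the second variable. Let $S$ be the set of its selfadjoint projections, a Polish space in the strong operator topology. For a measure $\mu$ on $S$, write $\mu(g)=\int g\,d\mu$.

We realize $(\xi_n)_{n\ge1}$ on $S^{\mathbb N}$, and set $\mathscr F_j=\sigma(\xi_1,\dots,\xi_j)$, with $\mathscr F_0$ trivial. A fixed choice of one-step conditional laws determines consistent regular conditional probabilities $\mathbb P_j=\mathbb P(\,\cdot\mid\mathscr F_j)$, with expectations $\mathbb E_j$. The $\phi$-mixing coefficients are
$$\phi(N)=\sup\big|\mathbb P(F'\mid F)-\mathbb P(F')\big|,$$
where the supremum is over $j\ge1$, $F\in\mathscr F_j$ with $\mathbb P(F)>0$, and $F'\in\sigma(\xi_k:k\ge j+N)$.

**Definition 2.1.** Let $\mu$ be a Borel probability measure on $S$. The sequence $(\xi_n)$ is *$\mu$-regular*, with constant $K\ge1$, if the law of each $\xi_n$ is absolutely continuous with respect to $\mu$ and, outside one null set, the following hold for all $j\ge0$.

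**(U)** For all Borel functions $g_k:S\to[0,1]$ with $\sum_{k>j}\mu(g_k)\le2$,
$$\mathbb E_j\sum_{k>j}g_k(\xi_k)\le K.$$

**(H)** For all Borel sets $B\subset S$ with $\mu(B)>0$,
$$\mathbb E_j\inf\{r\ge1:\xi_{j+r}\in B\}\le K/\mu(B).$$

The null set does not depend on $g_k$ or $B$, so these may be chosen as measurable functions of the past. By splitting according to its values, we may also replace $j$ by a stopping time.

**Lemma 2.2.** *Assume (U). Let $\tau\le\sigma$ be bounded stopping times, and let $g_k:S\to[0,1]$ be random functions, jointly measurable with respect to $\mathscr F_\tau$ and the Borel sets of $S$. Then*
$$\mathbb E_\tau\sum_{\tau<k\le\sigma}g_k(\xi_k)\le K\Big(1+\mathbb E_\tau\sum_{\tau<k\le\sigma}\mu(g_k)\Big).$$

*Proof.* Put $t_0=\tau$. Let $t_{i+1}$ be the first $t>t_i$ with $\sum_{t_i<k\le t}\mu(g_k)\ge1$, or $\infty$ if there is none. The $t_i$ are $\mathscr F_\tau$-measurable and at least $\tau$, so they are stopping times. On each block $(t_i,t_{i+1}]$, the sum of the $\mu(g_k)$ is at most $2$.

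This block meets $(\tau,\sigma]$ only on the event $\{t_i<\sigma\}\in\mathscr F_{t_i}$. By (U), the left side is at most $K\,\mathbb E_\tau\#\{i\ge0:t_i<\sigma\}$. Finally, $t_i<\sigma$ implies $i\le\sum_{\tau<k\le\sigma}\mu(g_k)$. ∎

**Theorem 2.3.** *Suppose that $\kappa^{-1}\mu\le\operatorname{law}(\xi_n)\le\kappa\mu$ for all $n$, and that $\gamma:=\frac12-\phi(N)>0$ for some $N$. Then $(\xi_n)$ is $\mu$-regular, with $K=9\kappa N/\gamma^2$.*

*Proof.* Using a countable generating algebra and a monotone class argument, we have almost surely
$$|\mathbb P_i(F)-\mathbb P(F)|\le\tfrac12-\gamma\qquad\text{for all }i\ge0\text{ and all }F\in\sigma(\xi_k:k\ge i+N).\tag{2.1}$$
Almost surely, the set of paths satisfying (2.1) has full $\mathbb P_j$-measure for every $j$. We work with such $\mathbb P_j$.

*Proof of (U).* Let $b=8\kappa+N$. For $i\ge j$, Markov's inequality gives
$$\mathbb P\Big(\sum_{k\ge i+N}g_k(\xi_k)\ge8\kappa\Big)\le\frac14.$$
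The terms with $i<k<i+N$ contribute at most $N-1$. Hence, by (2.1),
$$\mathbb P_i\Big(\sum_{k>i}g_k(\xi_k)\ge b-1\Big)\le\frac34.$$
When the partial sums of $\sum_{k>j}g_k(\xi_k)$ first reach $rb$, they are less than $rb+1$. They then go on to reach $(r+1)b$ with conditional probability at most $3/4$. So the expectation in (U) is at most $4b\le K$.

*Proof of (H).* Let $t=\lfloor\kappa N/(\gamma\mu(B))\rfloor+1$. Let $W$ be a set of $t$ consecutive times, and let $q$ be the unconditional probability of a visit to $B$ during $W$. We claim that $q>1/2$.

Suppose $q\le1/2$. Mark the first visit in $W$, then the first visit in $W$ at least $N$ steps later, and so on. By (2.1), each marked visit is followed by another with conditional probability at most $q+\frac12-\gamma\le1-\gamma$. The expected number of marked visits is thus at most $1/\gamma$, and the expected number of all visits is at most $N/\gamma$. But the latter is at least $t\mu(B)/\kappa>N/\gamma$. This proves the claim.

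By (2.1) again, a visit during $[i+N,i+N+t)$ has $\mathbb P_i$-probability at least $\gamma$, for every $i$. The mean waiting time is therefore at most $(N+t)/\gamma\le K/\mu(B)$. ∎

**Example 2.4.** Theorem 2.3 covers identically distributed $m$-dependent sequences, and functions of stationary uniformly ergodic Markov chains. Two further classes are regular directly from the definition.

(i) *Adaptive sampling.* If $\kappa^{-1}\mu\le\mathbb P_{n-1}(\xi_n\in\cdot\,)\le\kappa\mu$ for all $n$, one may take $K=2\kappa$.

(ii) *Finite families.* Suppose the $\xi_n$ range over $r$ projections, and let $\mu$ be uniform on these. Then (U) holds with $K=2r$, and (H) asks only for uniformly bounded conditional mean waiting times. This includes all deterministic orders with bounded gaps.

## 3. Random Kaczmarz algorithms, infinite products, and frames

*Literature guide.* Products formed from finitely many projections converge weakly [AA65], but need not converge strongly [Pa12, KoM14]. Strong convergence holds for orders with bounded gaps [Sa95], and for a class of orders of full Bernoulli measure [MCB22, Th24]. For deterministic orders on countable families, see [EM26].

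Random sampling of independent unit vectors in Hilbert space goes back to Kwapień and Mycielski [KwM01]. Griebel and Oswald [GO18] study a modified iteration with independent sampling from an infinite family of subspaces. For i.i.d. matrices, see [SV09] for exponential rates and [DD26] for the optimal residual rate without a lower bound. We claim no novelty for the independent case taken by itself.

The closest results for dependent sampling use a uniform lower bound. Guo [Gu94] characterizes exponential stability of products of $\phi$-mixing matrices by such a bound. In Hilbert space, [JST26, Theorem 4.4] assumes (1.3) conditionally on the past, on the complement of a common kernel. To our knowledge, strong convergence under $\phi$-mixing, for arbitrary projections and with no such bound, is new.

### 3.1. The convergence theorem

Given $\mu$, define $A=\int P\,d\mu(P)$ as a weak integral. Thus
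$$0\le A\le1,\qquad\langle x,Ax\rangle=\int\|Px\|^2\,d\mu(P).$$
Let $P_{\mathscr N}$ be the projection onto $\mathscr N=\ker A$.

**Theorem 3.1.** *If $(\xi_n)$ is $\mu$-regular, then with probability one*
$$\lim_{n\to\infty}\|T_nx-P_{\mathscr N}x\|=0\qquad\text{for all }x\in\mathscr H.$$
*For each $x$, the convergence also holds in mean square. In particular, these conclusions hold when the $\xi_n$ have a common law $\mu$ and $\phi(N)<1/2$ for some $N$.*

**Remark 3.2.** The proof splits $T_nx$ using the spectral projections
$$\Pi_n=\mathbf 1_{[0,\lambda_n]}(A),\qquad\lambda_n=\frac1{n(1+\log_2n)^2}.$$
A spectral cutoff that shrinks with time is familiar from Schonbek's Fourier splitting method [Sc85]. We show that the part above the cutoff vanishes along a subsequence (Proposition 3.5), while the part below it hardly moves (Proposition 3.6).

Until the theorem is proved, assume regularity and fix $x$ with $\|x\|\le1$. Write
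$$x_k=T_kx,\qquad u_k=\xi_kx_{k-1},\qquad\ell_k=\|u_k\|^2,\qquad\mathcal E_k=\langle x_k,Ax_k\rangle.$$
Then
$$x_k=x_{k-1}-u_k,\qquad\xi_kx_k=0,\qquad\xi_ku_k=u_k,\qquad\|x_{k-1}\|^2-\|x_k\|^2=\ell_k.\tag{3.1}$$
Set
$$L(a,b)=\mathbb E\sum_{a<k\le b}\ell_k,\qquad D(a,b)=\mathbb E\sum_{a<k\le b}\mathcal E_k.$$
By (3.1), $L(0,\infty)\le1$.

### 3.2. The upper part of the spectrum

In the next two lemmas, $0\le a<b$ are integers, $L=L(a,b)$ and $D=D(a,b)$.

**Lemma 3.3.** *Let $0<\delta,\epsilon\le1$. There are stopping times $a=\tau_0\le\tau_1\le\cdots\le b$, strictly increasing until they reach $b$, such that*
$$\|x_k-x_{\tau_i}\|\le4\delta\qquad(\tau_i\le k<\tau_{i+1}),\tag{3.2}$$
*and such that $M=\#\{i\ge0:\tau_i<b\}$ satisfies*
$$\mathbb E(M-1)\le\epsilon+\delta^{-2}\big(7KL/\epsilon+3\epsilon D\big).\tag{3.3}$$

*Proof.* Suppose $\tau=\tau_i<b$ has been defined. We compare the orbit with a slowed-down averaged orbit. Put $z_\tau=x_\tau$ and $Z_\tau=0$, and for $k>\tau$ put
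$$z_k=(1-\epsilon A)z_{k-1},\qquad d_k=\langle z_{k-1},Az_{k-1}\rangle,\qquad Z_k=\|x_k-z_k\|^2+\frac\epsilon4\sum_{\tau<j\le k}d_j.$$
Let $\sigma=\tau_{i+1}$ be the first $k\in(\tau,b]$ with $Z_k>\delta^2$, or $b$ if there is none.

Since $0\le\epsilon A\le1$,
$$\epsilon d_k\le\|z_{k-1}\|^2-\|z_k\|^2\le2\epsilon d_k.\tag{3.4}$$
The inequality $(1-s)^2\le1-s^2$ on $[0,1]$, applied to the operator $(1-\epsilon A)^{k-\tau}$, gives
$$\|x_\tau-z_k\|^2\le\|x_\tau\|^2-\|z_k\|^2\le2\epsilon\sum_{\tau<j\le k}d_j.$$
Hence $\|x_k-x_\tau\|^2\le16Z_k$, and (3.2) follows.

Next,
$$\langle x_{k-1},z_{k-1}\rangle-\langle x_k,z_k\rangle=\langle u_k,\xi_kz_{k-1}\rangle+\epsilon\langle x_k,Az_{k-1}\rangle.$$
Combine this with (3.1), (3.4) and $2|\langle x_k,Az_{k-1}\rangle|\le2\mathcal E_k+d_k/2$. The result is
$$Z_k-Z_{k-1}\le-\ell_k+2\sqrt{\ell_k}\,\|\xi_kz_{k-1}\|+2\epsilon\mathcal E_k-\frac\epsilon4d_k.\tag{3.5}$$

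Define $g_k(P)=\min\{1,\delta^{-2}\|Pz_{k-1}\|^2\}$. These functions are determined at time $\tau$, and $\delta^2\mu(g_k)\le d_k$. For $\tau<k\le\sigma$ we have $\|x_{k-1}-z_{k-1}\|\le\delta$, so $\|\xi_kz_{k-1}\|\le\sqrt{\ell_k}+\delta$. Whether or not $g_k(\xi_k)=1$, it follows that
$$\|\xi_kz_{k-1}\|\le\sqrt{\ell_k}+\delta\sqrt{g_k(\xi_k)}.$$
For these $k$, (3.5) and the arithmetic-geometric mean inequality yield
$$Z_k-Z_{k-1}\le\frac{5K}\epsilon\ell_k+2\epsilon\mathcal E_k+\frac\epsilon4\Big(\frac{\delta^2}Kg_k(\xi_k)-d_k\Big).$$
Summing and applying Lemma 2.2, we get
$$\mathbb E_\tau Z_\sigma\le\mathbb E_\tau\sum_{\tau<k\le\sigma}\Big(\frac{5K}\epsilon\ell_k+2\epsilon\mathcal E_k\Big)+\frac{\epsilon\delta^2}4.$$
Each of the $M$ intervals, except possibly the last, ends with $Z_\sigma>\delta^2$. Summing over the intervals gives
$$\delta^2\,\mathbb E(M-1)\le5KL/\epsilon+2\epsilon D+\tfrac14\epsilon\delta^2\,\mathbb EM.$$
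Since $\epsilon\le1$ and $M\le b-a$, this rearranges to give (3.3). ∎

**Lemma 3.4.** *Let $b\ge2$ and $h=\lceil\log_2b\rceil$. Then $D\le C(1+h^2L)$, where $C$ depends only on $K$.*

*Proof.* Take the stopping times of Lemma 3.3, and set $B_i=\{P:\|Px_{\tau_i}\|>4\delta\}$. Let $\tau_i<k<\tau_{i+1}$. By (3.2) and $\xi_kx_k=0$,
$$\xi_k\notin B_i,\qquad\{P:\|Px_k\|>8\delta\}\subset B_i.$$
The first relation and (H) give $\mu(B_i)\,\mathbb E_{\tau_i}(\tau_{i+1}-\tau_i)\le K$. We use the second relation, and bound each term with $k=\tau_{i+1}$ by $1$, to obtain
$$\mathbb E\sum_{a<k\le b}\mu\{P:\|Px_k\|>8\delta\}\le(K+1)\,\mathbb EM.\tag{3.6}$$

Put $\delta_r=2^{-r-3}$. For $0\le s\le1$,
$$s^2\le4^{-h}+256\sum_{r=1}^h\delta_r^2\,\mathbf 1\{s>8\delta_r\}.$$
Insert $s=\|Px_k\|$, integrate in $P$, and sum over $k$. Then (3.6) and (3.3), used with $\delta=\delta_r$, give
$$D\le1+256(K+1)\sum_{r=1}^h\big(2\delta_r^2+7KL/\epsilon+3\epsilon D\big)\le C_1\big(1+hL/\epsilon+h\epsilon D\big),$$
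with $C_1=C_1(K)\ge1$. As $D$ is finite, the choice $\epsilon=1/(2C_1h)$ completes the proof. ∎

**Proposition 3.5.** $\displaystyle\liminf_{n\to\infty}\mathbb E\|(1-\Pi_n)x_n\|^2=0$.

*Proof.* Let
$$a_i=(i!)^4,\qquad h_i=\lceil\log_2a_{i+1}\rceil,\qquad L_i=L(a_i,a_{i+1}),\qquad D_i=D(a_i,a_{i+1}).$$
Since $h_i=O(i\log i)$, we have $\sum1/h_i=\infty$. On the other hand, $\sum L_i\le1$. So $h_iL_i\to0$ along a subsequence, and all limits below are taken along it. Lemma 3.4 gives $D_i/h_i\to0$.

Apply Lemma 3.3 on $[a_i,a_{i+1}]$ with $\epsilon=1/h_i$. For every fixed $\delta$ we get $\mathbb P(M>1)\le\mathbb E(M-1)\to0$. Thus
$$\max_{a_i\le k<a_{i+1}}\|x_k-x_{a_i}\|\longrightarrow0\tag{3.7}$$
in probability, and by boundedness also in mean square.

At least $a_{i+1}/2$ integers lie strictly between $a_i$ and $a_{i+1}$. One of them, $k_i$, therefore satisfies $\mathbb E\mathcal E_{k_i}\le2D_i/a_{i+1}$. By the spectral theorem,
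$$\mathbb E\|(1-\Pi_{a_i})x_{k_i}\|^2\le\frac{2D_i}{a_{i+1}\lambda_{a_i}}\le\frac{2D_ih_i^2}{(i+1)^4}=O\Big(\frac{(\log i)^3}i\Big).$$
Together with (3.7), this gives $\mathbb E\|(1-\Pi_{a_i})x_{a_i}\|^2\to0$. ∎

### 3.3. The lower part of the spectrum

Here we need a constant that does not depend on $n$.

**Proposition 3.6.** *For all integers $0\le m<n$,*
$$\mathbb E\|\Pi_n(x_n-x_m)\|^2\le130K\,L(m,n).$$

*Proof.* Write $L=L(m,n)$. For $m\le j\le n$ and $m<k\le n$, set
$$y_j=\Pi_n(x_j-x_m),\qquad G_j(P)=\max_{m\le i\le j}\|Py_i\|^2,\qquad v_k=\ell_k+4\sqrt{\ell_k\,G_{k-1}(\xi_k)}.$$
Note that $G_m=0$, and that $v_k$ is bounded and $\mathscr F_k$-measurable. For $m\le i<k$,
$$\|y_k-y_i\|^2-\|y_{k-1}-y_i\|^2=\|\Pi_nu_k\|^2-2\operatorname{Re}\langle\xi_k(y_{k-1}-y_i),u_k\rangle\le v_k.$$
Consequently, on every path,
$$\|y_j-y_i\|^2\le\sum_{i<k\le j}v_k\qquad(m\le i<j\le n).\tag{3.8}$$
Put
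$$V=\mathbb E\sum_{m<k\le n}v_k,\qquad J=\mathbb E\sum_{m<k\le n}G_{k-1}(\xi_k).$$
We shall prove that $J\le8KV$. This suffices, because Cauchy–Schwarz then gives
$$V\le L+4\sqrt{LJ}\le L+64KL+V/2,$$
and so $\mathbb E\|y_n\|^2\le V\le130KL$.

*Step 1: a projection drawn from $\mu$.* We use the dyadic decomposition of Rademacher and Menshov. Let $h=1+\log_2n$, and consider the intervals
$$I=(m+r2^s,\;m+(r+1)2^s]\subset(m,n],\qquad r,s\ge0.$$
At most $h$ values of $s$ occur. Each $(m,j]$ is a disjoint union of such intervals, with at most one for each $s$. If $\Delta_Iy$ denotes the increment of $y$ over $I$, then
$$G_n(P)\le h\sum_I\|P\Delta_Iy\|^2.$$
Each $\Delta_Iy$ lies in the range of $\Pi_n$. Integrating in $P$ and using (3.8), we get
$$\mathbb E\,\mu(G_n)\le h\lambda_n\,\mathbb E\sum_I\|\Delta_Iy\|^2\le h^2\lambda_nV=V/n.\tag{3.9}$$

*Step 2: exceptional sets.* For $j<k$, let $\nu_{j,k}$ be the law of $\xi_k$ under $\mathbb P_j$. Choose a set $B_{j,k}\subset S$, determined at time $j$, such that, as measures,
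$$\nu_{j,k}\ge2K\mu\ \text{ on }B_{j,k},\qquad\nu_{j,k}\le2K\mu\ \text{ on }S\setminus B_{j,k}.\tag{3.10}$$
This can be done measurably. The Borel $\sigma$-algebra of $S$ is countably generated, so $\nu_{j,k}$ has a jointly measurable density $f$ with respect to $\nu_{j,k}+\mu$, and we take $B_{j,k}=\{f>2K(1-f)\}$.

Let $\Sigma_j=\sum_{j<k\le n}\nu_{j,k}(B_{j,k})$. Lemma 2.2 and (3.10) give $\Sigma_j\le K+\Sigma_j/2$. That is,
$$\mathbb E_j\,\#\{k\in(j,n]:\xi_k\in B_{j,k}\}\le2K.\tag{3.11}$$

Let $\alpha_k$ be the largest $j\in(m,k)$ with $\xi_k\notin B_{j,k}$, and let $\alpha_k=m$ if there is none. This need not be a stopping time. However, (3.8) holds pathwise, so
$$G_{k-1}(\xi_k)\le2G_{\alpha_k}(\xi_k)+2\sum_{\alpha_k<j<k}v_j.\tag{3.12}$$
If $\alpha_k<j<k$, then $\xi_k\in B_{j,k}$. Hence, by (3.11),
$$\mathbb E\sum_k\sum_{\alpha_k<j<k}v_j\le\sum_j\mathbb E\big[v_j\,\#\{k\in(j,n]:\xi_k\in B_{j,k}\}\big]\le2KV.\tag{3.13}$$

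*Step 3: the term at time $\alpha_k$.* Fix $k$, and put $\Gamma_i=G_i-G_{i-1}\ge0$. Then
$$G_{\alpha_k}(\xi_k)=\sum_{m<i<k}\Gamma_i(\xi_k)\,\mathbf 1\{\alpha_k\ge i\}.$$
For $m<i\le j<k$, define
$$F_{i,j}=\{P:\ P\in B_{l,k}\text{ for }i\le l<j,\ \ P\notin B_{j,k}\}.$$
For fixed $i$ these sets are disjoint, and $\alpha_k\ge i$ exactly when $\xi_k$ lies in one of them. Both $\Gamma_i$ and $F_{i,j}$ are determined at time $j$, and $F_{i,j}\subset S\setminus B_{j,k}$. Conditioning on $\mathscr F_j$ and using (3.10), we obtain
$$\mathbb E\big[(\Gamma_i\mathbf 1_{F_{i,j}})(\xi_k)\big]\le2K\,\mathbb E\,\mu(\Gamma_i\mathbf 1_{F_{i,j}}).$$
Sum first over $j$, then over $i$, and apply (3.9):
$$\mathbb E\,G_{\alpha_k}(\xi_k)\le2K\,\mathbb E\,\mu(G_n)\le2KV/n.\tag{3.14}$$
There are at most $n$ values of $k$, so (3.12)–(3.14) give $J\le8KV$. ∎

*Proof of Theorem 3.1.* By separability, $\mu$-almost every $P$ vanishes on $\mathscr N$. By absolute continuity, so does every $\xi_n$, almost surely. Hence $T_n$ is the identity on $\mathscr N$ and leaves $\mathscr N^\perp$ invariant.

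Let $x\in\mathscr N^\perp$ with $\|x\|\le1$. Fix $m$, and write
$$x_n=(1-\Pi_n)x_n+\Pi_n(x_n-x_m)+\Pi_nx_m.$$
Since $\Pi_n\to P_{\mathscr N}$ strongly and $x_m\in\mathscr N^\perp$, the last term tends to zero in mean square. The norms $\|x_n\|$ decrease, so Propositions 3.5 and 3.6 give
$$\mathbb E\lim_n\|x_n\|^2=\lim_n\mathbb E\|x_n\|^2\le130K\,L(m,\infty).$$
The right side tends to zero as $m\to\infty$. Thus $x_n\to0$ almost surely and in mean square.

Apply this to a countable dense subset of the unit ball of $\mathscr N^\perp$. As $\|T_n\|\le1$, one null set then serves for all $x$. The final assertion follows from Theorem 2.3. ∎

### 3.4. Frames and positive contractions

**Corollary 3.7.** *If $(\xi_n)$ is $\mu$-regular, then almost surely, for all $x\in\mathscr H$,*
$$x=P_{\mathscr N}x+\sum_nQ_nx,\qquad\|x\|^2=\|P_{\mathscr N}x\|^2+\sum_n\|Q_nx\|^2.$$
*The sequence is almost surely effective if and only if $\ker A=\{0\}$.*

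*In particular, let $(f_n)$ be identically distributed random unit vectors with $\phi(N)<1/2$ for some $N$, and suppose the support of their law has dense span. Take $\xi_n=|f_n\rangle\langle f_n|$. Then almost surely the vectors $g_n=T_{n-1}^*f_n$ form a Parseval frame, and $x=\sum_n\langle g_n,x\rangle f_n$ for all $x$.*

*Proof.* Combine Theorem 3.1 with (1.2). In the rank-one case, $Q_nx=\langle g_n,x\rangle f_n$, and $\ker A$ is the orthogonal complement of the support. ∎

This applies, for instance, to randomly chosen exponentials with frequencies in $\mathbb N_0^2$ in the Sierpinski $L^2$ space of [JST19, Section 6], provided each frequency has positive probability.

**Corollary 3.8.** *Let $(A_n)$ be identically distributed random operators with $0\le A_n\le1$ and $\phi(N)<1/2$ for some $N$. Then almost surely $(1-A_n)\cdots(1-A_1)$ converges strongly to the projection onto $\ker\mathbb EA_1$.*

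*Proof.* On $\mathscr H\oplus\mathscr H$, take the standard dilations to projections
$$\xi_n=\begin{pmatrix}A_n&(A_n-A_n^2)^{1/2}\\(A_n-A_n^2)^{1/2}&1-A_n\end{pmatrix},\qquad\text{and let}\quad R=\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$
Then $(1-R)(1-\xi_n)(x,0)=((1-A_n)x,0)$. By Theorem 2.3, $(\xi_n)$ is regular for its law $\mu$, with some constant $K$.

The sequence $\xi_1,R,\xi_2,R,\dots$ is regular for $\frac12(\mu+\delta_R)$. Indeed, Lemma 2.2 gives (U) with constant $5K+4$. The mean wait for a set $B$ is at most $2$ if $R\in B$, and at most $2K/\mu(B)$ otherwise, which gives (H). The mean operator has kernel $(\ker\mathbb EA_1)\oplus\{0\}$, so Theorem 3.1 gives the result. ∎

**Remark 3.9 (Error estimates).** If $A\ge c>0$, the exponential decay found in [JST19] persists for regular sequences. The set $B=\{P:\|Px_j\|^2\ge\frac c2\|x_j\|^2\}$ has $\mu(B)\ge c/2$. By (H), it is visited within $t=\lceil4K/c\rceil$ steps with $\mathbb P_j$-probability at least $1/2$. A visit at time $k\le j+t$ gives
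$$\tfrac c2\|x_j\|^2\le\|\xi_k(x_j-x_k)\|^2\le t\sum_{j<i\le j+t}\ell_i.$$
Hence $\mathbb E\|T_nx\|^2\le\big(1-\frac c{4t}\big)^{\lfloor n/t\rfloor}\|x\|^2$.

Without a lower bound there is no general rate. For i.i.d. projections onto orthonormal basis vectors $e_i$, chosen with probabilities $p_i>0$, the error is $\sum_i(1-p_i)^n|\langle e_i,x\rangle|^2$. This can tend to zero arbitrarily slowly.

## 4. Mixing conditions and divergent products

Let $(\xi_i)_{i\in\mathbb Z}$ be strictly stationary, and consider the past $(\xi_i)_{i\le0}$ and the future $(\xi_i)_{i\ge n}$. The coefficient $\beta(n)$ is the total variation distance between their joint law and the product of their laws. The coefficient $\rho(n)$ is the supremum of the correlations between real $L^2$ functions of the past and of the future.

Among the five classical conditions, $\psi$-mixing implies $\phi$-mixing, which implies both $\beta$- and $\rho$-mixing, and each of these implies $\alpha$-mixing [Br05]. By Theorem 3.1, the first two force convergence. We now show that the other three do not, at any rate.

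**Theorem 4.1.** *Let $\dim\mathscr H=\infty$, and let $(\varepsilon_n)_{n\ge1}$ be any positive sequence. For each of the following properties there are a random sequence of projections with that property, and a vector $x$, such that $T_nx$ diverges in norm with positive probability.*

(i) *The $\xi_n$ are identically distributed, have rank at most one, and $\phi(1)\le1/2$.*

(ii) *The sequence is strictly stationary, takes countably many values, all of finite rank, and $\beta(n)\le\varepsilon_n$ for all $n$.*

(iii) *The sequence is strictly stationary, and $\rho(n)\le\varepsilon_n$ for all $n$.*

All three constructions use the well-known slow rotation by projections, which also underlies [Pa12, KoM14]. For orthonormal $e,f$ and $k\ge1$, put $\theta_k=\pi/2^{k+1}$ and
$$w_{k,j}(e,f)=-\sin(j\theta_k)\,e+\cos(j\theta_k)\,f,\qquad1\le j\le2^k.$$
Projecting successively onto the orthogonal complements of these vectors moves $e$, within $\operatorname{span}\{e,f\}$, to $c_kf$. Here
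$$c_k=(\cos\theta_k)^{2^k}\ge1-\pi^22^{-k-3},\qquad\text{so}\qquad\prod_kc_k>0.$$
An orbit that passes through $c_1\cdots c_kf_k$ for every $k$, with $(f_k)$ orthonormal, is therefore not Cauchy. We may assume that $(\varepsilon_n)$ is nonincreasing and bounded by $1$.

### 4.1. The constant $1/2$

*Proof of (i).* Let $(e_k)_{k\ge0}$ be an orthonormal basis. List the projections onto the vectors $w_{k,j}(e_{k-1},e_k)$, in lexicographic order of $(k,j)$, as $R_1,R_2,\dots$. Partition $\mathbb N$ into consecutive intervals $W_i$ of length $4^i$.

Let $(I_n)$ be i.i.d. with $\mathbb P(I_n=i)=2^{-i}$, and let $\zeta\in\{0,1\}$ be an independent fair coin. For $n\in W_i$, set
$$\xi_n=\begin{cases}R_{I_n}&\text{if }(\zeta=1,\ I_n=i)\text{ or }(\zeta=0,\ I_n\ne i),\\0&\text{otherwise.}\end{cases}$$
Every $\xi_n$ has law $\frac12\delta_0+\sum_i2^{-i-1}\delta_{R_i}$.

Given $\zeta$, the $\xi_n$ are independent. Conditioning on a past event therefore only changes the weights of the two possible laws of the future, from $(\frac12,\frac12)$ to some $(q,1-q)$. Thus $\phi(1)\le1/2$.

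Given $\zeta=1$, only $0$ and $R_i$ occur during $W_i$. With conditional probability at least $\prod_i(1-\exp(-2^i))>0$, every $R_i$ does occur. Since $1-R_i$ is idempotent, the orbit of $e_0$ then passes through every $c_1\cdots c_ke_k$. ∎

### 4.2. The case of $\beta$-mixing

*Proof of (ii).* Put $\eta_k=2^{-k-3}$ and $t_0=0$. For $k=1,2,\dots$, choose $q_k>0$ and then an integer $t_k>t_{k-1}+2^k$ so that
$$(t_{k-1}+2^{k+1})\,q_k\le\eta_k\varepsilon_{2^k},\qquad(1-q_k)^{t_k-2^k}\le\eta_k.$$
Afterwards choose integers $M_k\ge t_{k+1}/\eta_k$.

Index an orthonormal basis $(e_v)$ by the finite words $v$, including the empty word, whose $i$-th letter lies in $\{1,\dots,M_i\}$. Let $R_{k,a,j}$ be the projection onto
$$\operatorname{span}\{w_{k,j}(e_v,e_{va}):|v|=k-1\}.$$
It has finite rank, and the planes $\operatorname{span}\{e_v,e_{va}\}$ involved are mutually orthogonal. Moreover,
$$R_{k,a,j}e_u=0\quad\text{unless }|u|=k-1,\text{ or }|u|=k\text{ and }u\text{ ends in }a.\tag{4.1}$$

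Independently at each $m\in\mathbb Z$, start a *block* of type $k$ with probability $q_k$, or no block with probability $1-\sum_kq_k$. A block of type $k$ carries a uniform label $a\in\{1,\dots,M_k\}$ and covers the times $m+1,\dots,m+2^k$. Since $\sum_k2^kq_k<\infty$, almost surely each time is covered by finitely many blocks.

Among the blocks covering $n$, select the one of highest type, breaking ties by the latest start. If it has start $m$, type $k$ and label $a$, set $\xi_n=R_{k,a,n-m}$. If no block covers $n$, set $\xi_n=0$. This sequence is strictly stationary.

*Mixing.* The past $(\xi_i)_{i\le0}$ depends only on the choices made at negative times. Resample these choices independently. The new future has the original law and is independent of the original past. It agrees with the old future from time $n$ on, unless one of the two configurations has a block with negative start that reaches time $n$. Hence
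$$\beta(n)\le2\sum_{k:\,2^k>n}2^kq_k\le\varepsilon_n.$$

*Divergence.* Let $b_k$ be the first block of type $k$ with nonnegative start, and let $a_k$ be its label. Consider the following conditions.

(a) The times covered by $b_k$ lie in $(t_{k-1},t_k]$, and no block of type $k$ with negative start covers a positive time.

(b) No other block of type $k$ starts within $2^k$ steps after the start of $b_k$.

(c) No later block of type $k$ with label $a_k$ starts before $t_{k+1}$.

They fail with probabilities at most $2\eta_k$, $\eta_k$ and $\eta_k$, respectively. So with probability at least $1/2$ they hold for all $k$.

On that event, no block of type greater than $k$ covers a time in $[1,t_k]$, and $b_k$ is selected throughout its duration. Suppose that at time $t_{k-1}$ the orbit of $e_\emptyset$ is at $c_1\cdots c_{k-1}e_v$, where $v=a_1\cdots a_{k-1}$. By (4.1), (a) and (c), it stays there until $b_k$ begins. That block moves it to $c_1\cdots c_ke_{va_k}$. For the same reasons, it then stays there through time $t_k$. By induction, the orbit diverges. ∎

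### 4.3. The case of $\rho$-mixing

Here one rotating orbit is hidden in a rapidly growing population of similar ones. The correlation estimate is a symmetry argument, in the spirit of the bound of Dembo, Kagan and Shepp for partial sums [DKS01].

*Proof of (iii).* Choose nondecreasing integers $d_n\ge\varepsilon_n^{-2}$. Put $N_1=1$ and $N_{i+1}=d_iN_i$, so that
$$N_{i+n}\ge d_nN_i\qquad(i,n\ge1).\tag{4.2}$$
For $k\ge0$, let $s_k=2^{k+1}-2$ and $M_k=2^{k+3}s_{k+1}N_{s_{k+1}}$. Partition an orthonormal basis into *levels* $k=0,1,\dots$, where level $k$ has $M_k$ elements.

Call each pair $(m,r)\in\mathbb Z\times\mathbb N$ a *particle*. For each particle and each $k$, choose a vector $f_k(m,r)$ uniformly from level $k$, all choices being independent. At time $n$ the particle has age $i=n-m$. It is *active* if $i\ge1$ and $r\le N_i$. In that case write $i=s_{k-1}+j$ with $k\ge1$ and $1\le j\le2^k$, and let the particle contribute the vector
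$$w_{k,j}\big(f_{k-1}(m,r),f_k(m,r)\big).$$
Let $\xi_n$ be the projection onto the closed span of all vectors contributed at time $n$. It is measurable, being a strong limit of projections onto finite spans. The sequence is strictly stationary.

*Mixing.* Let $X$ be a real function of $(\xi_i)_{i\le0}$ and $Y$ a real function of $(\xi_i)_{i\ge n}$, both of mean zero and variance one. Then $X$ depends only on the particles with $m<0$ and $r\le N_{-m}$.

For $0\le l<d_n$, let $\pi_l$ exchange the data of $(m,r)$ and $(m,r+lN_{-m})$, simultaneously for all those particles. This map preserves the probability measure. Exchanged particles have the same age, and by (4.2) both are active from time $n$ on. Thus $Y\circ\pi_l=Y$.

The variables $X\circ\pi_l$ depend on disjoint sets of particles, so they are orthonormal. Each has inner product $\mathbb E[XY]$ with $Y$. Bessel's inequality gives $d_n(\mathbb E[XY])^2\le1$, and hence $\rho(n)\le\varepsilon_n$.

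*Divergence.* Write $f_k=f_k(0,1)$. A particle whose contribution involves level $k$ has age at most $s_{k+1}$. At most $2s_{k+1}N_{s_{k+1}}$ particles make such a contribution during the times $1,\dots,s_{k+1}$. The probability that one of them, other than $(0,1)$, has chosen $f_k$ is at most $2^{-k-2}$. So with probability at least $1/2$, no such coincidence occurs for any $k\ge0$.

On that event, let $n=s_{k-1}+j$ with $1\le j\le2^k$. All contributions at time $n$ from other particles are orthogonal to $f_{k-1}$ and $f_k$. On the span of these two vectors, $\xi_n$ therefore acts as the projection onto $w_{k,j}(f_{k-1},f_k)$. It follows that $T_{s_k}f_0=c_1\cdots c_kf_k$ for all $k$. Since $f_0$ takes finitely many values, one of them is a fixed vector whose orbit diverges with positive probability. ∎
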